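# Exactly Independent Sampling of Combinatorial Spaces Using Compact Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct random constraints of polynomial size that prune the solutions of any Boolean formula with complete independence, once one further SAT call has accepted the outcome. Given acceptance, the surviving solutions are distributed exactly as if each had tossed its own coin, conditioned on at most $k$ surviving. Acceptance can be made very likely. This yields an exactly uniform sampler that makes at most two solver calls per iteration, which is optimal, and succeeds with constant probability. It also yields an exact sampler for weighted models with two MAP calls per iteration. Parity (XOR) constraints cannot be used in this way. We prove that on $n$ variables, an exactly uniform sampler based on them needs $\Omega(n/\log^2 n)$ calls per iteration in the worst case, and that $n+3$ calls suffice.

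## 1 Introduction

We describe a family of random constraints, called *table constraints*, and a sampler built on them, `TableSample`. Our starting point is the `XORSample` algorithm of Gomes, Sabharwal, and Selman [1], which builds on the isolation technique of Valiant and Vazirani [2]. An iteration of `XORSample` adds random XORs to a formula $F$ and calls a SAT solver twice, once to find a surviving solution and once to confirm that it is the only one.

If the constraints decided the fate of every assignment independently, this procedure would be exactly uniform. The authors of [1] point out that no compact constraints are known to achieve such independence. They settle for the 3-wise independence of XORs and show by example that a bias remains. We ask whether this compromise is necessary. *Can compact constraints act on the solutions with complete independence, if the solver may be asked once whether to keep the outcome?*

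Later hashing-based samplers, such as UniGen [3] and that of Delannoy and Meel [4], are near-uniform, as is the classical NP-oracle sampler of Jerrum, Valiant, and Vazirani [5]. Higher independence makes the error exponentially small [6], but no bounded degree of independence guarantees that it vanishes [7]. Exactly min-wise independent families need exponentially long descriptions [8]. The closest earlier result is the exactly uniform generator of Bellare, Goldreich, and Petrank [9]. It uses $n$-wise independent hashing and asks an NP oracle about tuples of some $2n^2$ solutions, in order to certify that no hash cell is large. Its queries therefore contain many copies of $F$. Here, as in [1], every query is $F$ itself with an added constraint.

We answer the question affirmatively, subject to an unavoidable cap $k$ on the number of survivors. `TableSample` lists up to $k$ survivors and makes one more call. The probability that it returns a given set of solutions is exactly proportional to the probability of that set under independent coin tosses (Theorem 1). For $k=1$ this removes the bias of `XORSample`, with the same two calls and essentially the same success guarantee.

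The method extends to weighted models, where the analogue of complete independence is the Gumbel-max trick with its $2^n$ independent perturbations. Low-order perturbations [10] and hashing [11] approximate the target distribution. The unbiased sampler of [12] needs expected values of perturbed optima, and A\* sampling [13] may search exponentially many regions. We obtain exact samples from two MAP calls with compact perturbations (Theorem 2).

The central idea is to change the uniqueness test. Having found a survivor $\sigma$, `XORSample` asks whether a random region *that contains $\sigma$* holds another solution. The answer depends on how the other solutions lie around $\sigma$, and this causes the bias. We instead redraw the hash value of $\sigma$ in a way that barely moves any other hash value. The redrawn constraints carry no information about $\sigma$. Yet, slightly relaxed, they still admit every other original survivor. If they admit no solution at all, then $\sigma$ was unique, and this test passes with the same probability for every $\sigma$.

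To make such redrawing possible, we sum entries of a random table along the sets of a Nisan–Wigderson design [14], a form of tabulation hashing [15]. Shifting a seed so that one linear form moves far while all others move little is the device behind the Ruzsa–Szemerédi graphs of Fischer et al. [16]. We are not aware of its earlier use for exact sampling.

Finally, we show that the change of constraints is essential. However XORs are chosen and combined, exact uniformity takes a nearly linear number of calls in the worst case (Theorem 3). Our results are theoretical. Table constraints are much larger than XORs, and we report no experiments.

## 2 Preliminaries

Let $U=\{0,1\}^n$ be the set of assignments, let $S\subseteq U$ be the set of solutions of $F$, and let $N=|S|$. We identify a constraint with the set $Q\subseteq U$ of assignments satisfying it. A constraint given by a circuit can be written in CNF using auxiliary variables. A *call* on $Q$ returns an element of $S\cap Q$, chosen by the solver, or reports that there is none.

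An *iteration* is a randomized procedure that accesses $F$ only through calls and either returns an assignment or fails. It is *exact* if, for every formula and solver, it returns only solutions and returns all of them with equal probability. Repeating an exact iteration until it succeeds gives a uniform sample.

Fix positive integers $s$ and $k$, and a power of two $M\ge 4kn$. Let $\mathbb F_{2M}$ be the field with $2M$ elements. The *curve* of $x\in U$ is

$$\Gamma_x=\{(\beta,\;x_1+x_2\beta+\dots+x_n\beta^{n-1}) : \beta\in\mathbb F_{2M}\}.$$

We call the elements of $\mathbb F_{2M}^2$ *cells*. Every curve has $2M$ cells. Two different curves share at most $n-1$, because a nonzero polynomial of degree less than $n$ has at most $n-1$ roots.

A *table* $z$ assigns a residue modulo $M$ to each cell. For a table $z$ and a tuple of tables $Z=(z_1,\dots,z_s)$, define

$$h_z(x)=\Big(\sum_{c\in\Gamma_x}z(c)\Big)\bmod M\ \in\{0,\dots,M-1\},\qquad H_Z(x)=\max_{i\le s}h_{z_i}(x).$$

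The *table constraint* of $z$ is $h_z(x)<M/2$. When $z$ is uniformly random, each assignment satisfies it with probability $1/2$. The conjunction of $s$ table constraints and its *relaxation* are

$$Q_Z=\{x: H_Z(x)<M/2\},\qquad Q_Z^+=\{x: H_Z(x)<M/2+kn\}.$$

Both are described by $4sM^2\log_2 M$ bits and have circuits of size polynomial in $s$ and $M$.

## 3 Sampling using table constraints

In this section we give two algorithms, one using a SAT solver and one using a MAP solver. Both rest on the following operation.

Let $X\subseteq U$ with $|X|\le k$. For $\sigma\in X$, a cell of $\Gamma_\sigma$ is *private* if it lies on the curve of no other member of $X$. Each $\sigma$ has at least $2M-(k-1)(n-1)\ge M$ private cells. Fix an ordering of all cells. For each $i\le s$ and $\sigma\in X$, the operation $\mathtt{Redraw}(Z,X)$ picks an independent uniform $t_{i,\sigma}\in\{0,\dots,M-1\}$ and adds 1 to $z_i$ at the first $t_{i,\sigma}$ private cells of $\sigma$.

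**Lemma 1 (redrawing).** *Fix $X$ with $|X|\le k$. Let $Z$ be uniform and let $Z'=\mathtt{Redraw}(Z,X)$.*

*(a) The tuple $Z'$ and the array $(h_{z_i}(\sigma))_{i\le s,\,\sigma\in X}$ are both uniform, and they are independent.*

*(b) For every $x\notin X$ and every $i$, we have $h_{z'_i}(x)\equiv h_{z_i}(x)+e \pmod M$ for some $0\le e\le kn$. In particular, $H_{Z'}(x)\le H_Z(x)+kn$.*

*Proof.* For a fixed array $t$, the map $Z\mapsto Z'$ is a translation. Hence $Z'$ is uniform and independent of $t$. Only private cells are changed, so

$$h_{z_i}(\sigma)\equiv h_{z'_i}(\sigma)-t_{i,\sigma}\pmod M\qquad(\sigma\in X).\tag{1}$$

Given $Z'$, the right-hand sides are independent and uniform, which proves (a).

For (b), $\Gamma_x$ shares fewer than $kn$ cells with the curves of $X$, and each of these gains at most 1. Reducing a nonnegative integer modulo $M$ cannot increase it, so $h_{z'_i}(x)\le h_{z_i}(x)+kn$. $\square$

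### 3.1 Table-based sampling using SAT solvers: `TableSample`

The algorithm adds $s$ random table constraints to $F$ and lists up to $k$ survivors, blocking each one as it is found. It then redraws their hash values. It accepts if the relaxation of the new constraints leaves no solution.

```
Params: s, k, M
Input : A formula F
Output: A set of at most k solutions, or Failure
begin
  Z ← s independent uniform tables;  X ← ∅
  while |X| < k and a call on Q_Z \ X returns a solution σ do
    X ← X ∪ {σ}
  Z' ← Redraw(Z, X)
  if a call on Q⁺_{Z'} finds no solution then return X
  else return Failure
end
```
**Algorithm 1:** `TableSample`, which makes at most $k+1$ calls

**Theorem 1.** *Let $\zeta=\Pr[S\cap Q_Z^+=\emptyset]$ for uniform $Z$. For every formula, every solver, and every $X\subseteq S$ with $|X|\le k$,*

$$\Pr[\mathtt{TableSample}\text{ returns }X]=\zeta\,2^{-s|X|}.$$

*Given success, the output is therefore distributed as a set that contains each solution independently with probability $p=1/(2^s+1)$, conditioned on having at most $k$ elements. Further, with $\lambda=N2^{-s}$ and $\varepsilon=(1+4kn/M)^s-1$, the failure probability is at most*

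$$\frac{\lambda^{k+1}}{(k+1)!}+\varepsilon\lambda+(1+\varepsilon)\lambda2^{-s}.$$

*Proof.* Imagine that $t_{i,x}$ is drawn in advance for every $x\in U$. Then $Z^X=\mathtt{Redraw}(Z,X)$ is defined for all $X$ of size at most $k$ simultaneously. For a fixed such $X\subseteq S$, let $E_X$ be the event

$$X\subseteq Q_Z\quad\text{and}\quad S\cap Q^+_{Z^X}=\emptyset .$$

If the algorithm returns $X$, then $E_X$ holds. Conversely, suppose $E_X$ holds. By Lemma 1(b), every $x\in S\setminus X$ satisfies

$$H_Z(x)\ \ge\ H_{Z^X}(x)-kn\ \ge\ M/2 .$$

Thus $S\cap Q_Z=X$. Whatever the solver does, the loop lists exactly $X$, and the last call finds no solution. So the algorithm returns $X$ precisely when $E_X$ holds.

By Lemma 1(a), the two conditions defining $E_X$ are independent and have probabilities $2^{-s|X|}$ and $\zeta$. This proves the formula. We have $\zeta>0$, since some table has $h_z\equiv M-1$: put $M-1$ in the cells with $\beta=0$ and zero elsewhere. The second claim follows because $p/(1-p)=2^{-s}$. The failure bound is a union bound, given in the Appendix. $\square$

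For $0<\gamma\le1$, taking $M\ge 8skn/\gamma$ gives $\varepsilon\le e^{\gamma/2}-1\le\gamma$. For polynomially bounded $\lambda$, the first two terms can thus be made inverse-polynomially small with constraints of polynomial size. The third term is then at most $2\lambda^2/N$.

**Corollary 1.** *Run `TableSample` with $k=1$ and treat an empty output as a failure. This is an exact iteration with at most two calls, for every $s$. It succeeds with probability at least $\lambda(1-(1+\varepsilon)\lambda)$. This is at least $1/6$ when $M\ge16sn$ and $1/4\le\lambda\le1/2$.*

*Proof.* Each solution is returned with probability $\zeta2^{-s}$, and $\zeta\ge 1-N(1/2+n/M)^s\ge1-(1+\varepsilon)\lambda$. If $M\ge16sn$, then $1+\varepsilon\le e^{1/4}<4/3$. $\square$

The corresponding success guarantee for `XORSample` is $\lambda(1-\lambda)$ [1, Theorem 1]. In Corollary 1, a poor choice of $s$ costs time but never causes bias. The constraints take $O(s^3n^2\log(2sn))$ bits.

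**Remark 1.** Three features of the algorithm are forced (see Appendix). Compact constraints need a cap on the number of survivors. No compact family makes the original uniqueness test of `XORSample` both exact and useful. And $k$ calls do not suffice, even with constraints of unlimited size.

### 3.2 Table-based sampling using MAP solvers: `TableSample'`

Now let $w:U\to[0,\infty)$ have total weight $W>0$. Given a circuit for a function $g\ge0$, a *MAP call* returns a minimizer of $g(x)/w(x)$ over the support of $w$, together with its weight. Equivalently, it maximizes $\log w$ perturbed by $-\log g$.

Our second algorithm ranks assignments as in priority sampling [17] and then applies the redrawing test. It needs no estimate of $W$. We take $k=1$ and $s=n$, and write $a_+=\max(a,0)$.

```
Params: a power of two M ≥ 16n(n+1)
Input : A weight function w
Output: An assignment, or Failure
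begin
  Z  ← n independent uniform tables
  σ  ← argmin_x  H_Z(x)^n / w(x)              // first MAP call
  Z' ← Redraw(Z, {σ})
  θ  ← min_x  (H_{Z'}(x) − n)₊^n / w(x)       // second MAP call
  v  ← uniform in [ H_Z(σ)^n, (H_Z(σ)+1)^n )
  if v < w(σ)·θ then return σ else return Failure
end
```
**Algorithm 2:** `TableSample'`, exact weighted sampling with two MAP calls

**Theorem 2.** *For every $w$, `TableSample'` succeeds with probability greater than $1/3$. Given success, it returns each $\sigma$ with probability exactly $w(\sigma)/W$.*

*Proof.* Draw all randomness in advance. For each $\sigma$ in the support of $w$, let $\theta_\sigma$ and $v_\sigma$ be the values the algorithm would compute if the first call returned $\sigma$. Suppose $v_\sigma<w(\sigma)\theta_\sigma$. By Lemma 1(b), every other $x$ in the support satisfies

$$\frac{H_Z(\sigma)^n}{w(\sigma)}\le\frac{v_\sigma}{w(\sigma)}<\theta_\sigma\le\frac{(H_{Z^{\{\sigma\}}}(x)-n)_+^n}{w(x)}\le\frac{H_Z(x)^n}{w(x)} .$$

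So the first call does return $\sigma$. Hence the output is $\sigma$ precisely when $v_\sigma<w(\sigma)\theta_\sigma$.

For fixed $\sigma$ we have $\Pr[H_Z(\sigma)=a]=((a+1)^n-a^n)/M^n$, so $v_\sigma$ is uniform on $[0,M^n)$. By Lemma 1(a), $\theta_\sigma$ is independent of $v_\sigma$ and is distributed as

$$\Theta=\min_x\,(H_Z(x)-n)_+^n/w(x),$$

which does not involve $\sigma$. The minimum includes $x=\sigma$, so $w(\sigma)\theta_\sigma\le M^n$. The output is therefore $\sigma$ with probability $w(\sigma)\,\mathbb E[\Theta]/M^n$. The Appendix shows that $W\,\mathbb E[\Theta]/M^n>1/3$. $\square$

## 4 Comparison with XOR constraints

We now show that no redesign of the test gives XORs the same power. View $U$ as $\mathbb F_2^n$. An *XOR call* is a call on a set

$$Q=C\setminus(B_1\cup\dots\cup B_b),\qquad b\le n/8,$$

where $C$ and the $B_j$ are affine subspaces or empty. Such a call may add any number of XORs, of any lengths. It may also add up to $n/8$ clauses or disjunctions of XORs, for instance to block earlier answers. Calls may be chosen adaptively and from any distribution.

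**Theorem 3.** *For all large $n$ there are a set $S_0$ of $N=2^{\lceil 3n/4\rceil}$ assignments and a solver with the following property. If $1\le T\le n$, every exact iteration that always makes at most $T$ XOR calls succeeds on the solution set $S_0$ with probability at most*

$$n^{T(\log_2T+3)}\cdot\frac{N}{2^n}.$$

*In particular, success probability $2^{-o(n)}$ requires $T\ge(\frac14-o(1))\,n/\log_2^2n$.*

Here $N/2^n$ is the success probability of blind guessing. A constant number of XOR calls improves on it by at most a polynomial factor, even when $N$ is known. On the same set, two calls with table constraints succeed with probability at least $1/6$.

The proof uses the finite-degree closure studied by Nie and Wang [18]. Fix a degree $D$, and let $\phi(x)$ be the vector over $\mathbb F_2$ of the values at $x$ of all multilinear monomials of degree at most $D$. For $A\subseteq U$ put

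$$\operatorname{rk}A=\dim\operatorname{span}\phi(A),\qquad \operatorname{cl}A=\{x:\phi(x)\in\operatorname{span}\phi(A)\}.$$

Call $A$ *closed* if $\operatorname{cl}A=A$. Rank is subadditive and is unchanged by closure, and $\operatorname{rk}U=\sum_{j\le D}\binom nj$.

If $A\ne U$ is closed, some nonzero multilinear polynomial of degree at most $D$ vanishes on it. Such a polynomial is nonzero at $2^{n-D}$ points or more, by the minimum distance of Reed–Muller codes [19]. Thus

$$|U\setminus A|\ge2^{n-D}\qquad\text{for every closed }A\neq U.\tag{2}$$

We choose $S_0$ by the following lemma, proved in the Appendix.

**Lemma 2.** *For large $n$ there is a set $S_0$ of size $2^{\lceil3n/4\rceil}$ such that, for $1\le D\le\log_2n+2$, every XOR call $Q$ disjoint from $S_0$ has $\operatorname{rk}Q\le 2^{1-D}\binom nD$.*

*Proof of Theorem 3.* Let $D=\lceil\log_2T\rceil+1$ and $r=2^{1-D}\binom nD$. Then $Tr\le\binom nD<\operatorname{rk}U$. Order $U$ with the elements of $S_0$ first, and let the solver always return the first available solution. We run the iteration on all the solution sets

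$$S_K=S_0\cup(U\setminus K),\qquad K\text{ closed}.$$

Note that $S_U=S_0$. Let $P_\sigma(K)$ be the probability of returning $\sigma$ on $S_K$. We will bound the total norm of the functions $P_\sigma$ from above using the number of calls, and from below using exactness.

For $A\subseteq U$, let $y_A(K)$ be 1 if $A\subseteq K$ and 0 otherwise. Then $y_A=y_{\operatorname{cl}A}$ and $y_Ay_B=y_{A\cup B}$. The functions $y_A$ with $A$ closed form a basis of the real functions on closed sets, since their matrix is unitriangular when the closed sets are listed by size. Let $\|g\|$ be the sum of the absolute values of the coefficients of $g$ in this basis. This norm is submultiplicative.

*Upper bound.* Fix the coins of the iteration, so that it becomes a decision tree, and consider a call on $Q$. If $Q$ meets $S_0$, the answer is the same for all $K$. Otherwise $Q\cap S_K=Q\setminus K$. The answer "no solution" then has indicator $y_Q$, and the answer $\tau\in Q$ has indicator

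$$y_{Q_{<\tau}}-y_{Q_{<\tau}\cup\{\tau\}},$$

where $Q_{<\tau}$ is the set of elements of $Q$ preceding $\tau$. This difference is identically zero unless adding $\tau$ raises the rank of $Q_{<\tau}$. By Lemma 2, that happens for at most $r$ elements $\tau$. So at every node, the norms of the answer indicators sum to at most $2r+1$.

The indicator of a leaf is the product of the indicators along its path. Summing over leaves and averaging over coins gives

$$\sum_{\sigma\in U}\|P_\sigma\|\le(2r+1)^T.\tag{3}$$

Moreover, each term $y_A$ in these products has $A$ inside a union of at most $T$ sets of rank at most $r$. Hence $\operatorname{cl}A\ne U$, and $y_U$ has coefficient zero in every $P_\sigma$.

*Lower bound.* Fix $\sigma_0\in S_0$ and write $f=P_{\sigma_0}=\sum_A c_Ay_A$, where $A$ ranges over the closed sets other than $U$. An assignment $\sigma\notin S_0$ belongs to $S_K$ exactly when $\sigma\notin K$. Exactness therefore gives

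$$P_\sigma=f\cdot(1-y_{\{\sigma\}})=\sum_Ac_Ay_A-\sum_Ac_A\,y_{\operatorname{cl}(A\cup\{\sigma\})}.$$

Every set in the last sum contains $\sigma$. So whenever $\sigma\notin A$, the coefficient of $y_A$ in $P_\sigma$ is $c_A$. Using (2) and $\sum_Ac_A=f(U)$, we get

$$\sum_{\sigma\notin S_0}\|P_\sigma\|\ \ge\ \sum_A|c_A|\,\big|U\setminus(A\cup S_0)\big|\ \ge\ (2^{n-D}-N)\,f(U).\tag{4}$$

For large $n$ we have $2^{n-D}-N\ge2^{n-D-1}$. The success probability on $S_0$ is $Nf(U)$, which by (3) and (4) is at most $2^{D+1}(2r+1)^TN/2^n$. Finally, $2^{D+1}\le8T\le8^T$ and $2r+1\le3n^D$, so

$$2^{D+1}(2r+1)^T\le(24n^D)^T\le n^{(D+1)T}\le n^{T(\log_2T+3)}.\qquad\square$$

**Remark 2.** Theorem 3 is tight up to the factor $\log^2n$. There is an exact iteration with at most $n+3$ XOR calls and success probability at least $\lambda(1-\lambda)$ (see Appendix). It makes at most $\lambda+2$ calls on average. So the theorem concerns the worst case: with XORs, long runs may be rare, but they cannot be cut short without introducing bias.

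## References

[1] C. P. Gomes, A. Sabharwal, and B. Selman. Near-uniform sampling of combinatorial spaces using XOR constraints. In *NIPS*, pages 481–488, 2006.

[2] L. G. Valiant and V. V. Vazirani. NP is as easy as detecting unique solutions. *Theoretical Comput. Sci.*, 47:85–93, 1986.

[3] S. Chakraborty, K. S. Meel, and M. Y. Vardi. Balancing scalability and uniformity in SAT witness generator. In *DAC*, 2014.

[4] R. Delannoy and K. S. Meel. On almost-uniform generation of SAT solutions: The power of 3-wise independent hashing. In *LICS*, 2022.

[5] M. R. Jerrum, L. G. Valiant, and V. V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Comput. Sci.*, 43:169–188, 1986.

[6] P. Indyk. A small approximately min-wise independent family of hash functions. *J. Algorithms*, 38(1):84–90, 2001.

[7] X. Chen, S. Huang, X. Li, and H. Wang. Bounded independence for $k$-min-wise hashing: Tight bounds and limitations of structured hashing. arXiv:2607.27157, 2026.

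[8] A. Z. Broder, M. Charikar, A. M. Frieze, and M. Mitzenmacher. Min-wise independent permutations. *J. Comput. Syst. Sci.*, 60(3):630–659, 2000.

[9] M. Bellare, O. Goldreich, and E. Petrank. Uniform generation of NP-witnesses using an NP-oracle. *Inf. Comput.*, 163(2):510–526, 2000.

[10] G. Papandreou and A. L. Yuille. Perturb-and-MAP random fields: Using discrete optimization to learn and sample from energy models. In *ICCV*, 2011.

[11] S. Ermon, C. P. Gomes, A. Sabharwal, and B. Selman. Embed and project: Discrete sampling with universal hashing. In *NIPS*, 2013.

[12] T. Hazan, S. Maji, and T. Jaakkola. On sampling from the Gibbs distribution with random maximum a-posteriori perturbations. In *NIPS*, 2013.

[13] C. J. Maddison, D. Tarlow, and T. Minka. A\* sampling. In *NIPS*, 2014.

[14] N. Nisan and A. Wigderson. Hardness vs randomness. *J. Comput. Syst. Sci.*, 49(2):149–167, 1994.

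[15] M. Thorup and Y. Zhang. Tabulation based 4-universal hashing with applications to second moment estimation. In *SODA*, 2004.

[16] E. Fischer, E. Lehman, I. Newman, S. Raskhodnikova, R. Rubinfeld, and A. Samorodnitsky. Monotonicity testing over general poset domains. In *STOC*, 2002.

[17] N. Duffield, C. Lund, and M. Thorup. Priority sampling for estimation of arbitrary subset sums. *J. ACM*, 54(6), 2007.

[18] Z. Nie and A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A*, 134:196–220, 2015.

[19] F. J. MacWilliams and N. J. A. Sloane. *The Theory of Error-Correcting Codes*, chapter 13. North-Holland, 1977.

## Appendix: Proofs in Full Detail

*Proof of the failure bound in Theorem 1.* Let $Y=S\cap Q_Z$. Among any $k+1$ curves, each has a cell lying on none of the others, because $2M>k(n-1)$. The hash values are therefore $(k+1)$-wise independent, and

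$$\Pr[|Y|>k]\le\binom N{k+1}2^{-s(k+1)}\le\frac{\lambda^{k+1}}{(k+1)!}.$$

If $|Y|\le k$, the loop lists $Y$, and the algorithm fails only if some solution $x$ lies in $Q^+_{Z^Y}$.

Suppose first that $x\notin Y$. By Lemma 1(b), every $h_{z_i}(x)$ is congruent to an integer in $[-kn,\,M/2+kn)$, while not all of them lie in $[0,M/2)$. For a fixed $x$, this event has probability at most $(1/2+2kn/M)^s-2^{-s}=\varepsilon2^{-s}$. Summing over $S$ gives $\varepsilon\lambda$.

Suppose instead that $x\in Y$. Given $Z$, equation (1) shows that the new hash values of $x$ are independent and uniform. So $x\in Q^+_{Z^Y}$ with probability $(1/2+kn/M)^s\le(1+\varepsilon)2^{-s}$. Since $\mathbb E|Y|=\lambda$, this case contributes at most $(1+\varepsilon)\lambda2^{-s}$. $\square$

*Proof of the success bound in Theorem 2.* Put $\pi_x=w(x)/W$ and $\eta=2(n+1)/M$. For every real $a\ge0$ we have $\Pr[H_Z(x)\le a]\le((a+1)/M)^n$. For $0\le u\le1$, a union bound gives

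$$\Pr\Big[\frac{W\Theta}{M^n}\le u\Big]\le\sum_x\Pr\big[H_Z(x)\le M(u\pi_x)^{1/n}+n\big]\le\sum_x\Big((u\pi_x)^{1/n}+\frac{n+1}M\Big)^n .$$

The sum has at most $2^n$ terms. By Minkowski's inequality for the $\ell_n$ norm, it is at most $(u^{1/n}+\eta)^n$. By the binomial theorem, this is at most $u+(1+\eta)^n-1$. Integrating over $u\in[0,1]$ and using $n\eta\le1/8$, we obtain

$$\mathbb E\Big[\frac{W\Theta}{M^n}\Big]\ge\frac32-(1+\eta)^n\ge\frac32-e^{1/8}>\frac13.\qquad\square$$

*Proof of Lemma 2.* Let $d=\lfloor3n/8\rfloor$. There are at most $2^{n(d+1)}$ affine subspaces of dimension $d$. A random set of $N=2^{\lceil3n/4\rceil}$ points misses a given one with probability at most $(1-2^{d-n})^N\le\exp(-2^{n/8-1})$. For large $n$, some set $S_0$ of this size therefore meets all of them.

Let $Q=C\setminus(B_1\cup\dots\cup B_b)$ be nonempty and disjoint from $S_0$, and pick $x\in Q$. For each $j$, some affine hyperplane contains $x$ and avoids $B_j$. Intersecting $C$ with these hyperplanes gives an affine subspace of $Q$ of dimension at least $\dim C-b$. It misses $S_0$, so $\dim C<d+b\le n/2$.

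The rank of $C$ is the dimension of the space of restrictions to $C$ of polynomials of degree at most $D$. These restrictions have degree at most $D$ in affine coordinates on $C$. With $m=\lfloor n/2\rfloor$, it follows that

$$\operatorname{rk}Q\le\sum_{j\le D}\binom mj\le2\binom mD\le2^{1-D}\binom nD .$$

The middle inequality holds because $3D\le m+1$ for large $n$, so each term is at most half the next. $\square$

*Explanation of Remark 1.* For the cap, note that constraints described by $L$ bits produce at most $2^L$ different sets of survivors. Uncapped independence gives positive probability to all $2^N$ sets, and so requires $L\ge N$.

For the original uniqueness test, let $Q$ be any random constraint and put $e(A)=\Pr[Q\cap A=\emptyset]$. Then

$$\Pr[Q\cap S=\{\sigma\}]=e(S\setminus\{\sigma\})-e(S).$$

Suppose that, for every $S$, this is the same for all $\sigma\in S$. Then $e(A)$ is unchanged when one element of $A$ is exchanged for another, so it depends only on $|A|$. By inclusion–exclusion, $\Pr[Q=B]$ depends only on $|B|$. If $Q$ is described by $L$ bits, then always $\binom{2^n}{|Q|}\le2^L$. Hence $Q$ keeps at most $L$ assignments or removes at most $L$. For $N>L+1$, it isolates a solution with probability at most $LN/2^n$.

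For the number of calls, suppose a procedure makes at most $k$ calls. Suppose also that, for every formula and solver, it returns only solutions and returns all $k$-subsets of $S$ with equal probability. Fix a $k$-subset $X\subseteq S$, and let the solver answer with the first solution in an order that begins with $X$.

An assignment that no call returned could be deleted from $S$ without changing the run, so it cannot be output. In a run that outputs $X$, all $k$ calls are therefore answered by elements of $X$. The same run occurs when the solution set is $U$, where $X$ has probability at most $1/\binom{2^n}k$. With this solver, every $k$-subset of $S$ thus has probability at most $1/\binom{2^n}k$, which is no better than blind guessing. $\square$

*Explanation of Remark 2.* Let $C$ be the set defined by $s$ uniformly random XORs. Start with $B=\emptyset$. As long as a call on $C\setminus B$ returns a solution, replace $B$ by the affine hull of $B$ and that solution. After at most $n+2$ calls, $B$ is the affine hull of $S\cap C$. If $B$ is nonempty, choose a uniform point of it, test that point with one call, and return it if it is a solution.

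This takes at most $|S\cap C|+2$ calls, whose mean is $\lambda+2$. A unique survivor is always returned, so pairwise independence and a union bound give success probability at least $\lambda(1-\lambda)$.

A solution $\sigma$ is returned with probability $2^{-s}\,\mathbb E[2^{-\dim B}\mid\sigma\in C]$. To see that this does not depend on $\sigma$, let $\Lambda:\mathbb F_2^n\to\mathbb F_2^{s+1}$ be a uniform linear map and put $g(u)=\Pr[\Lambda\sigma+u\notin\Lambda S]$. We have $g(0)=0$. Composing $\Lambda$ with invertible maps shows that $g$ is constant on nonzero $u$. Summing over $u$ gives

$$g(u)=\frac{2^{s+1}-\mathbb E|\Lambda S|}{2^{s+1}-1}\qquad(u\ne0),$$

which does not involve $\sigma$.

Now take $u=(0,\dots,0,1)$. The solutions that agree with $\sigma$ on the first $s$ rows of $\Lambda$ are distributed as $S\cap C$ given $\sigma\in C$. The event defining $g(u)$ says that the last row is constant on these solutions, which has conditional probability $2^{-\dim B}$. Hence $g(u)=\mathbb E[2^{-\dim B}\mid\sigma\in C]$, and the iteration is exact.

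The five-solution example in the appendix of [1] provides a check. There $\sigma_1$ survives with $0,1,2,3,4$ other solutions in $18,33,9,3,1$ of the 256 cases, and $\sigma_5$ does so in $21,24,18,0,1$ cases. The corresponding hulls have $1,2,4,4,8$ points, and

$$18+\tfrac{33}2+\tfrac94+\tfrac34+\tfrac18\;=\;21+\tfrac{24}2+\tfrac{18}4+\tfrac04+\tfrac18\;=\;\tfrac{301}8.\qquad\square$$
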